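# Sharp tolerances for the linear convergence of an inexact ADMM with a fixed residual reduction factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the alternating direction method of multipliers (ADMM) with penalty parameter $\beta$ for two-block convex problems whose first functional is smooth and $\alpha$-strongly convex. The first subproblem is solved only until the norm of its gradient has been reduced by a fixed factor $\sigma$. Feng and Tian obtained linear convergence after replacing this rule by a geometrically decreasing tolerance, and left the original rule open. Their assumptions are that the gradient is Lipschitz continuous at the solution and that the first constraint operator $A$ is surjective. Under the same assumptions, we prove that the original rule gives global linear convergence for all $\sigma<\sigma_*(m)$, where $\sigma_*$ is an explicit function of $m=\alpha/(\beta\|A\|^2)$. For every $\sigma>\sigma_*(m)$, the method can cycle on a problem with the same $m$. If $A=I$ and the gradient is globally $\kappa$-Lipschitz continuous, then $\sigma$ can be chosen independently of $\alpha$. In this case the exact admissible range is $\sigma<(\beta+2\alpha)/(3\beta+2\alpha)$ when $\kappa\le5\beta$, and the critical factor is asymptotic to $\sqrt{2(\alpha/\beta+\beta/\kappa)}$ as both ratios tend to zero.

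**Keywords:** convex optimization, inexact ADMM, linear convergence, sharp tolerance, error bound, Zames–Falb multipliers

**AMS subject classifications:** 65K10, 90C25, 93D10

## 1 Introduction

Let $\mathcal U$, $\mathcal Z$ and $\mathcal H$ be real Hilbert spaces. We consider the problem

$$\min_{u\in\mathcal U,\ z\in\mathcal Z}\ J(u)+R(z)\quad\text{s.t.}\quad Au+Bz=b,\tag{1.1}$$

where $J$ is continuously differentiable and $\alpha$-strongly convex, $R$ is proper, convex and lower semicontinuous, and $A:\mathcal U\to\mathcal H$, $B:\mathcal Z\to\mathcal H$ are nonzero bounded linear operators. For $\beta>0$, its augmented Lagrangian is

$$L_\beta(u,z,\lambda)=J(u)+R(z)-(\lambda,Au+Bz-b)+\frac\beta2\|Au+Bz-b\|^2 .$$

The ADMM [6, 8] minimizes $L_\beta$ in $u$ and in $z$ in turn and then updates $\lambda$. In optimal control and coefficient identification, each evaluation of the gradient $DJ$ requires solving a partial differential equation. The first minimization is then carried out approximately, which gives

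$$\begin{cases}u^{k+1}\approx\arg\min_u L_\beta(u,z^k,\lambda^k),\\ z^{k+1}\in\arg\min_z L_\beta(u^{k+1},z,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Au^{k+1}+Bz^{k+1}-b).\end{cases}\tag{1.2}$$

With exact minimization, (1.2) converges linearly if $DJ$ is Lipschitz continuous and $A$ is surjective [2, 7, 14], or if a suitable error bound holds [12]. Inexact versions converge under summable errors [3], and there are variants based on relative error tests [4]. Linear rates are known when the tolerances are forced to decrease geometrically [5, 16]. Hager and Zhang [10] proved a linear rate under an error bound for a modified scheme with a specific accelerated inner solver.

### 1.1 Motivations and goals

A particularly simple stopping rule was introduced in [9, 19]. With

$$e_k(u):=D_uL_\beta(u,z^k,\lambda^k)=DJ(u)-A^*\lambda^k+\beta A^*(Au+Bz^k-b),$$

it accepts any $u^{k+1}$ such that

$$\|e_k(u^{k+1})\|\le\sigma\|e_k(u^k)\|,\tag{1.3}$$

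where $\sigma\in(0,1)$ is fixed. Feng and Tian [5] proved convergence and $O(1/K)$ rates for (1.2)–(1.3) if

$$\sigma<\frac{\sqrt{2m}}{1+\sqrt{2m}},\qquad m:=\frac{\alpha}{\beta\|A\|^2}.\tag{1.4}$$

A bound of the same form is used for federated learning in [17]. The main result of [5], Theorem 3.4, gives a linear rate when $DJ$ is Lipschitz continuous at the solution and $A$ is surjective. To obtain it, (1.3) is abandoned after finitely many steps in favor of a tolerance with a prescribed geometric factor. Linear convergence under (1.3) itself is stated as an open problem in [5, Remark 2.9].

The closest result we know for a fixed reduction factor is due to Maharramov [13, Theorem 3.1]. It concerns a related warm-started Douglas–Rachford scheme, which corresponds to $A=I$ with a $\kappa$-Lipschitz gradient. A small-gain argument gives linear convergence for inner contraction factors of order $\min\{\alpha/\beta,\beta/\kappa\}$ when these ratios are small.

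Our first goal is to settle the open problem and to find the largest bound that can replace (1.4). Put $m_0=(\sqrt{13}-2)/6\approx0.268$ and

$$\sigma_*(m):=\begin{cases}\left(\dfrac{4m}{1+8m+\sqrt{1+16m+16m^2}}\right)^{1/2},&0<m\le m_0,\\[3mm] \dfrac{1+2m}{3+2m},&m\ge m_0 .\end{cases}\tag{1.5}$$

Under the assumptions of [5, Theorem 3.4], the method (1.2)–(1.3) converges linearly for every $\sigma<\sigma_*(m)$ (Theorem 2.5). For every $\sigma>\sigma_*(m)$ it can fail to converge (Theorem 4.1). The new range contains (1.4), strictly unless $m=1/2$. The Lipschitz and surjectivity assumptions can also be weakened to an error bound (Theorem 2.6).

Our second goal concerns the case $A=I$, which is the splitting used for the inverse problems in [5]. There $\alpha$ is a small regularization parameter, so both (1.4) and (1.5) demand accurate inner solves. If $DJ$ is globally $\kappa$-Lipschitz continuous, we prove linear convergence on a range of $\sigma$ that does not shrink to zero with $\alpha$ (Theorem 3.3 and Corollary 3.4). For example, every $\sigma\le1/3$ is admissible when $\kappa\le5\beta$. The range is exact for $\kappa\le5\beta$, and it is asymptotically exact, including the constant, as $\alpha/\beta+\beta/\kappa\to0$ (Theorem 4.2).

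The proof for $A=I$ uses Zames–Falb multipliers [18, 20]. Their use in the analysis of optimization algorithms goes back to [11], and quadratic constraints were applied to the exact ADMM in [14]. What is needed here is an explicit pair of multipliers adapted to (1.3).

### 1.2 Organization

Section 2 treats a general operator $A$ by means of a Lyapunov function. Section 3 constructs the multipliers and proves linear convergence for $A=I$. Section 4 gives the examples that establish sharpness, and section 5 concludes.

## 2 Inexact ADMM with a general operator $A$

Throughout the paper, the $z$-subproblem is assumed to have a minimizer for all $(u,\lambda)$, and (1.1) is assumed to have a KKT point. We fix its primal part $(u^*,z^*)$, so that $Au^*+Bz^*=b$ and the closed convex set

$$\Lambda^*:=\{\lambda\in\mathcal H:\ A^*\lambda=DJ(u^*),\ B^*\lambda\in\partial R(z^*)\}$$

is nonempty. A *run* is any sequence $\{(u^k,z^k,\lambda^k)\}_{k\ge0}$ satisfying (1.2)–(1.3). The initial point and the inner solver are arbitrary.

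**Assumption 1.** *The functional $J$ is continuously differentiable, and for some $\alpha>0$,*

$$(DJ(u_1)-DJ(u_2),u_1-u_2)\ge\alpha\|u_1-u_2\|^2,\quad\forall\,u_1,u_2\in\mathcal U.$$

### 2.1 Convergence

We use the two increasing functions of $\sigma$

$$c:=\frac{\sigma^2}{1-\sigma^2},\qquad h:=\frac{\sigma}{1-\sigma^2}.$$

Since $c+c^2=h^2$, any two vectors $\xi$ and $a$ satisfy

$$\frac{\sigma^2\|\xi+a\|^2-\|\xi\|^2}{1-\sigma^2}=h^2\|a\|^2-\|\xi-ca\|^2 .\tag{2.1}$$

The first lemma describes the threshold (1.5) in these terms.

**Lemma 2.1.** *The function $\sigma_*$ is continuous and has the following properties.*

(i) *We have $\sigma<\sigma_*(m)$ if and only if $\tau+h^2/\tau<1+2m-2c$ for some $\tau\in(0,2m]$. In that case one can take $\tau=\min\{h,2m\}$.*

(ii) *If $m<m_0$ and $\sigma>\sigma_*(m)$, then $h>2m$ and $h^2>2m(1-2c)$.*

(iii) *We have $\sigma_*(m)\ge\sqrt{2m}/(1+\sqrt{2m})$, with equality only for $m=1/2$.*

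*Proof.* The minimum of $\tau+h^2/\tau+2c-1-2m$ over $(0,2m]$ is attained at $\tau=\min\{h,2m\}$. It is strictly increasing in $\sigma$ and equals

$$\Theta(\sigma)=\begin{cases}2h+2c-1-2m,&h\le2m,\\ h^2/(2m)+2c-1,&h\ge2m.\end{cases}$$

Let $\sigma_0=(\sqrt{13}-1)/6$, the positive root of $3\sigma^2+\sigma=1$. At $\sigma_0$ we have $h+2c=1$ and $h=2m_0$. Both formulas in (1.5) give $\sigma_*(m_0)=\sigma_0$, so $\sigma_*$ is continuous.

Now take $\sigma=\sigma_*(m)$. If $m\ge m_0$, then $\sigma\ge\sigma_0$ and $h+c=\sigma/(1-\sigma)=m+1/2$. Hence $2m=2h+2c-1\ge h$. If $m<m_0$, then $\sigma$ is the root in $(0,\sigma_0)$ of

$$2m=\frac{\sigma^2}{(1-\sigma^2)(1-3\sigma^2)}=\frac{h^2}{1-2c},$$

and $1-2c>h$ gives $2m<h$. In both cases $\Theta(\sigma_*(m))=0$, and (i) and (ii) follow by monotonicity.

Assertion (iii) says that $\sigma/(1-\sigma)\ge\sqrt{2m}$. For $m\ge m_0$ this is $m+1/2\ge\sqrt{2m}$. For $m<m_0$ it holds strictly, because

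$$(1+\sigma)(1-3\sigma^2)-(1-\sigma)=\sigma(2-3\sigma-3\sigma^2)>0\quad\text{on }(0,\sigma_0).\qquad\square$$

Fix $\lambda^*\in\Lambda^*$, put $\hat A=A/\|A\|$, and introduce the scaled errors and residuals

$$x^k=\sqrt\beta\|A\|(u^k-u^*),\qquad y^k=-\sqrt\beta B(z^k-z^*),\qquad p^k=\frac{\lambda^*-\lambda^k}{\sqrt\beta},$$

$$g^k=\frac{DJ(u^k)-DJ(u^*)}{\sqrt\beta\|A\|},\qquad \xi^k=\frac{e_{k-1}(u^k)}{\sqrt\beta\|A\|},\qquad \eta^k=\frac{e_k(u^k)}{\sqrt\beta\|A\|}.$$

We write $\Delta y^k=y^k-y^{k-1}$, and similarly for other sequences. For $k\ge1$, the multiplier update and the definition of $e_k$ give

$$\hat Ax^k=y^k+\Delta p^k,\qquad \xi^k=g^k+\hat A^*(p^k+\Delta y^k),\qquad \eta^k=g^k+\hat A^*(p^k+\Delta p^k).\tag{2.2}$$

The criterion (1.3) becomes $\|\xi^{k+1}\|\le\sigma\|\eta^k\|$, and Assumption 1 gives $(g^k,x^k)\ge m\|x^k\|^2$.

Optimality in the $z$-subproblem means that $B^*\lambda^k\in\partial R(z^k)$ for $k\ge1$. Hence the Bregman distances

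$$\varphi_k=R(z^k)-R(z^*)-(\lambda^*,B(z^k-z^*)),\qquad \psi_k=R(z^*)-R(z^k)-(\lambda^k,B(z^*-z^k))$$

are nonnegative, and $\varphi_k+\psi_k=(p^k,y^k)$. Finally, let

$$V_k=\|y^k\|^2+\|p^k\|^2,\qquad E_k=V_k+\|\eta^k\|^2,\qquad \mathcal D_k=\|x^k\|^2+\|\Delta y^k\|^2+\|\Delta p^k\|^2+\|\xi^k\|^2 .$$

Here $V_k=\beta\|B(z^k-z^*)\|^2+\beta^{-1}\|\lambda^k-\lambda^*\|^2$ is the error estimated in [5, Theorem 3.4]. The quantity $\mathcal D_k$ does not depend on the choice of $\lambda^*$.

**Lemma 2.2.** *Under Assumption 1, every run satisfies*

$$\varphi_j-\varphi_k\ge(p^k,y^j-y^k),\qquad j,k\ge1,\tag{2.3}$$

$$0\le(\Delta p^k,y^k)-\Delta\psi_k\le(\Delta p^k,\Delta y^k),\qquad k\ge2,\tag{2.4}$$

$$\Delta V_k+\|\Delta y^k+\Delta p^k\|^2+2m\|x^k\|^2\le2(\xi^k,x^k),\qquad k\ge1.\tag{2.5}$$

*Proof.* Inequality (2.3) is the subgradient inequality for $B^*\lambda^k\in\partial R(z^k)$. Exchanging $j$ and $k$ in it and using $\varphi_k+\psi_k=(p^k,y^k)$, we obtain $\psi_j-\psi_k\ge(p^j-p^k,y^k)$. Therefore

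$$(\Delta p^k,y^{k-1})\le\Delta\psi_k\le(\Delta p^k,y^k),$$

which is (2.4). By (2.2),

$$2(\xi^k-g^k,x^k)=2(p^k+\Delta y^k,y^k+\Delta p^k)=2(p^k,y^k)+\Delta V_k+\|\Delta y^k+\Delta p^k\|^2 .$$

Since $(p^k,y^k)\ge0$ and $(g^k,x^k)\ge m\|x^k\|^2$, this proves (2.5). $\square$

Inequality (2.5) is the usual energy estimate. In [5, 9] its right-hand side is bounded through the norms of all earlier steps. We instead include the current residual in the energy and use (2.1), which retains information about the direction of the error.

**Lemma 2.3.** *Let Assumption 1 hold and let $0<\sigma<\sigma_*(m)$. There are constants $\tau,\varepsilon,C_0>0$ and $\gamma\in\mathbb R$, depending only on $m$ and $\sigma$, such that*

$$\Phi_k:=V_k+c\|y^k\|^2+2\gamma\psi_k+\frac c\tau\|\eta^k\|^2$$

*satisfies, for every run,*

$$C_0^{-1}E_k\le\Phi_k\le C_0E_k\quad(k\ge1),\qquad \Phi_k+\varepsilon\mathcal D_k\le\Phi_{k-1}\quad(k\ge2).\tag{2.6}$$

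*Proof.* Choose $m'\in(0,m)$ with $\sigma<\sigma_*(m')$, and put

$$\tau=\min\{h,2m'\},\qquad\gamma=2m'-\tau-c,$$

$$\varepsilon_0=1+2m'-2c-\tau-\frac{h^2}\tau,\qquad\varepsilon_1=1+c-\frac{h^2}\tau .$$

Lemma 2.1 gives $\varepsilon_0>0$. Also $\varepsilon_1>0$, since $\varepsilon_1=1/(1+\sigma)$ if $\tau=h$, and $\varepsilon_1=\varepsilon_0+3c$ if $\tau=2m'$. Moreover,

$$2\gamma\ge2m'-\tau-2c=\varepsilon_0+h^2/\tau-1>-1 .$$

Together with $0\le\psi_k\le(p^k,y^k)\le V_k/2$, this proves the first part of (2.6).

Fix $k\ge2$ and omit the index $k$. Write $w=\Delta y$, $q=\Delta p$ and $a=\eta-\xi=\hat A^*(q-w)$. The criterion and (2.1) give

$$c\|\eta^k\|^2-c\|\eta^{k-1}\|^2\le h^2\|a\|^2-\|\xi-ca\|^2 .$$

We divide by $\tau$, add (2.5), and complete the square in $\xi$:

$$\Delta\Big(V+\frac c\tau\|\eta\|^2\Big)\le-\|w+q\|^2-(2m-\tau)\|x\|^2+2c(a,x)+\frac{h^2}\tau\|a\|^2-\frac1\tau\|\xi-ca-\tau x\|^2 .$$

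Since $\|\hat A\|=1$ and $\hat Ax=y+q$, we have

$$\|a\|\le\|q-w\|,\qquad\|x\|^2\ge\|q\|^2+2(q,y),$$

$$2(a,x)=2(q-w,y+q)=2\|q\|^2-2(w,q)+2(q,y)-\Delta\|y\|^2-\|w\|^2 .$$

We apply the lower bound for $\|x\|^2$ to the part $(2m'-\tau)\|x\|^2$ only. This yields

$$\begin{aligned}\Delta\Phi\le{}&-2(m-m')\|x\|^2-\varepsilon_0\|q\|^2-\varepsilon_1\|w\|^2-\frac1\tau\|\xi-ca-\tau x\|^2\\&-2\Big(1+c+\frac{h^2}\tau\Big)(w,q)-2\gamma\big[(q,y)-\Delta\psi\big].\end{aligned}$$

The second line is nonpositive by (2.4) and $\gamma>-1/2$. The first line is at most $-\varepsilon\mathcal D_k$ for some $\varepsilon>0$, because

$$\|\xi\|\le\|\xi-ca-\tau x\|+c\|q\|+c\|w\|+\tau\|x\|.\qquad\square$$

**Theorem 2.4.** *Let Assumption 1 hold and let $0<\sigma<\sigma_*(m)$. For every run, $u^k\to u^*$, $Bz^k\to Bz^*$ and $e_k(u^{k+1})\to0$ strongly, and $\{\lambda^k\}$ is bounded.*

*Proof.* By (2.6), $\{E_k\}$ is bounded and $\sum_k\mathcal D_k<\infty$. It remains to note that $\|y^k\|\le\|x^k\|+\|\Delta p^k\|$ by (2.2). $\square$

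### 2.2 Linear convergence rate

The next assumption combines Assumptions 2 and 3 of [5].

**Assumption 2.** *The operator $A$ is surjective, and there is $\kappa>0$ such that $\|DJ(u)-DJ(u^*)\|\le\kappa\|u-u^*\|$ for all $u\in\mathcal U$.*

Put $\ell=\kappa/(\beta\|A\|^2)$. By surjectivity there is $\varsigma>0$ with $\|\hat A^*\lambda\|\ge\varsigma\|\lambda\|$ for all $\lambda$. In particular, $\lambda^*$ is unique. From (2.2),

$$\begin{aligned}\|y^k\|&\le\|x^k\|+\|\Delta p^k\|,\\ \|\eta^k\|&\le\|\xi^k\|+\|\Delta y^k\|+\|\Delta p^k\|,\\ \varsigma\|p^k\|&\le\|\xi^k\|+\ell\|x^k\|+\|\Delta y^k\|.\end{aligned}\tag{2.7}$$

Estimates of this kind are also used in [2, 5]. They show that, for any value of $\sigma$,

$$E_k\le C_1\mathcal D_k,\qquad k\ge1,\tag{2.8}$$

where $C_1$ depends only on $\ell$ and $\varsigma$.

**Theorem 2.5.** *Let Assumptions 1 and 2 hold and let $0<\sigma<\sigma_*(m)$. There are $C>0$ and $\hat\sigma\in(0,1)$, depending only on $m$, $\ell$, $\varsigma$ and $\sigma$, such that every run satisfies*

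$$\beta\|A\|^2\|u^{k+1}-u^*\|^2+\beta\|B(z^k-z^*)\|^2+\frac1\beta\|\lambda^k-\lambda^*\|^2+\frac{\|e_k(u^k)\|^2}{\beta\|A\|^2}\le C\hat\sigma^kE_1,\qquad k\ge1.\tag{2.9}$$

*In particular, this holds under (1.4).*

*Proof.* By (2.6) and (2.8), $\Phi_k\le\hat\sigma\Phi_{k-1}$ for $k\ge2$, where $\hat\sigma=(1+\varepsilon/(C_0C_1))^{-1}$. The left-hand side of (2.9) equals $\|x^{k+1}\|^2+E_k$, which is at most $(\varepsilon^{-1}+C_0)\Phi_k$ by (2.6). The last assertion follows from Lemma 2.1(iii). $\square$

Assumption 2 was used only to estimate the multiplier. It can therefore be replaced by an error bound in the spirit of [12].

**Assumption 3.** *For every bounded set $S\subset\mathcal U\times\mathcal H\times\mathcal H$ there is $C_S>0$ such that*

$$\operatorname{dist}(\lambda,\Lambda^*)\le C_S\big(\|u-u^*\|+\|DJ(u)-A^*\lambda\|+\|Au+Bz-b\|\big)$$

*whenever $(u,Bz,\lambda)\in S$ and $B^*\lambda\in\partial R(z)$.*

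Assumption 2 implies Assumption 3. The latter also holds for arbitrary $A$ and $B$ in finite dimensions if $J$ is quadratic and $R$ is piecewise linear-quadratic. Indeed, the inverse of the KKT mapping is then a polyhedral multifunction, and such multifunctions are locally upper Lipschitz continuous [15]. This gives the bound for small residuals, and the boundedness of $S$ gives it for the others.

**Theorem 2.6.** *Let Assumptions 1 and 3 hold and let $0<\sigma<\sigma_*(m)$. For every run there is $\lambda^\infty\in\Lambda^*$ such that $(u^k,Bz^k,\lambda^k)$ converges R-linearly to $(u^*,Bz^*,\lambda^\infty)$. The rate may depend on the run.*

*Proof.* Let $\bar\Phi_k$ be the infimum of $\Phi_k$ over $\lambda^*\in\Lambda^*$. Since $\mathcal D_k$ does not depend on $\lambda^*$, (2.6) gives $\bar\Phi_k+\varepsilon\mathcal D_k\le\bar\Phi_{k-1}$.

The sequence $(u^k,Bz^k,\lambda^k)$ is bounded by Theorem 2.4, and

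$$DJ(u^k)-A^*\lambda^k=\sqrt\beta\|A\|(\xi^k-\hat A^*\Delta y^k),\qquad Au^k+Bz^k-b=\Delta p^k/\sqrt\beta .$$

Assumption 3 therefore gives $\operatorname{dist}(\lambda^k,\Lambda^*)^2\le C\mathcal D_k$. The first two inequalities in (2.7) do not require Assumption 2, so $\bar\Phi_k\le C'\mathcal D_k$.

It follows that $\bar\Phi_k$ and $\mathcal D_k$ decay geometrically, and so do $x^k$, $y^k$ and $\lambda^k-\lambda^{k-1}$. Thus $\lambda^k$ converges R-linearly. Its limit lies in $\Lambda^*$ because $\operatorname{dist}(\lambda^k,\Lambda^*)\to0$. $\square$

**Remark 2.7.** *If $DJ$ is globally $\kappa$-Lipschitz continuous, every $u$-subproblem has condition number at most $(\kappa+\beta\|A\|^2)/\alpha$. Gradient descent started at $u^k$ then satisfies (1.3) after a number of steps bounded independently of $k$. In the setting of Theorem 2.5, accuracy $\epsilon$ therefore costs $O(\log(1/\epsilon))$ evaluations of $DJ$ in total.*

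## 3 Larger tolerances for $A=I$

The threshold $\sigma_*(m)$ behaves like $\sqrt{2m}$ as $m\to0$. This dependence on the strong convexity modulus can be removed under the following stronger form of Assumption 2.

**Assumption 4.** *We have $\mathcal U=\mathcal H$ and $A=I$, and $DJ$ is $\kappa$-Lipschitz continuous on $\mathcal U$.*

In this section $m=\alpha/\beta$, $\ell=\kappa/\beta\ge m$ and $\theta:=1/(1+\ell)$. The condition on $\sigma$ is that some $\rho$ satisfies

$$0<\rho\le(1-\sigma^2)m+\theta,\qquad\frac{\sigma^2}\rho+4\rho<2-6\sigma^2+4(1-\sigma^2)m .\tag{3.1}$$

If $\theta$ is replaced by $0$, the substitution $\tau=2\rho/(1-\sigma^2)$ turns (3.1) into the condition of Lemma 2.1(i), that is, into $\sigma<\sigma_*(m)$. Smoothness thus enlarges the interval from which $\rho$ may be chosen.

### 3.1 Construction of the multipliers

Let $\mathcal M$ be the convex cone of functions on the unit circle of the form

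$$\mu(\zeta)=\sum_{j\in\mathbb Z}\mu_j(1-\zeta^j),\qquad\mu_j\ge0,\quad\sum_j\mu_j<\infty .$$

We use the rational functions

$$\delta=1-\zeta^{-1},\qquad\delta^*=1-\zeta,\qquad d=\delta\delta^*=\delta+\delta^* .$$

On the unit circle, $\delta^*$ is the complex conjugate of $\delta$ and $d\in[0,4]$. The cone $\mathcal M$ contains $\delta$, $\delta^*$ and

$$\frac{\delta}{1-r\zeta^{-1}}=(1-r)\sum_{j\ge1}r^{j-1}(1-\zeta^{-j}),\qquad0<r<1 .\tag{3.2}$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of the complexification $\mathcal H_{\mathbb C}$, linear in the first argument. For $v\in\ell^2(\mathbb Z;\mathcal H)$ put $\hat v(\zeta)=\sum_kv^k\zeta^{-k}$, so that $\Delta$ corresponds to multiplication by $\delta$. The next lemma is the classical positivity property of Zames–Falb multipliers [18, 20].

**Lemma 3.1.** *Let $v,f\in\ell^2(\mathbb Z;\mathcal H)$ and $\phi\in\ell^1(\mathbb Z)$ satisfy $\phi_j-\phi_k\ge(f^k,v^j-v^k)$ for all $j,k$. Then*

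$$\int_{|\zeta|=1}\operatorname{Re}\big[\mu\langle\hat v,\hat f\rangle\big]\,|\mathrm d\zeta|\ge0,\quad\forall\,\mu\in\mathcal M.$$

*Proof.* For $\mu=1-\zeta^j$, Parseval's identity shows that the integral equals

$$2\pi\sum_k(v^k-v^{k+j},f^k)\ge2\pi\sum_k(\phi_k-\phi_{k+j})=0.$$

The general case follows by summation over $j$. $\square$

The following pointwise inequality is the main step.

**Lemma 3.2.** *Let $\sigma\in(0,1)$ and $\rho$ satisfy (3.1) and $(1-\sigma^2)m<\rho\le\sigma/2$. Then there are $\mu,\nu\in\mathcal M$ and $\omega>0$ with $\omega(\ell-m)\le1$ such that*

$$\|g+p+\delta y\|^2-\sigma^2\|g+p+\delta p\|^2\ge2\operatorname{Re}\big[\mu\langle x-\omega f,f\rangle\big]+2\operatorname{Re}\big[\nu\langle y,p\rangle\big]\tag{3.3}$$

*for all $|\zeta|=1$ and all $f,y,p\in\mathcal H_{\mathbb C}$, where $x=y+\delta p$ and $g=f+mx$.*

*Proof.* Put $s=1-\sigma^2$, $M=sm$, $N=M-\sigma^2$ and $n=1/\rho$. The second inequality in (3.1) reads

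$$\sigma^2n^2+4<2(s+2N)n .\tag{3.4}$$

In particular, $2\sigma<s+2N<1-3\sigma^2+\sigma$, so $\sigma<1/2$. Consequently

$$n>4,\qquad s>3/4,\qquad|N|<1/4,\qquad Mn<1 .$$

*Step 1: choice of $\mu$ and $\omega$.* For $t\in(0,\rho-M]$ write $r=1-t$ and $t'=t/r$. Then $t'<1/3$ and $s-Nt'>2/3$. By the intermediate value theorem, we can fix $t\in(0,\rho-M)$ with

$$\frac1{M+t}-\frac{t'}{s-Nt'}=n .$$

Indeed, the left-hand side tends to $1/M>n$ as $t\to0$, and it is less than $n$ at $t=\rho-M$. Let $K(X)=K_0+K_1X$ be the affine function determined by

$$K(t)=\frac t{M+t},\qquad K(-t')=\frac{t'^2}{s-Nt'} .$$

Then $K(2)=(K(t)-rK(-t'))/t=n$ and $0<K(-t')<1$. Hence $K_0,K_1>0$, and $K_1<n/2<K(1)$. We define

$$\mu=\frac{\delta}{K(\delta)},\qquad\omega=\frac{sK(t)K(-t')}{ntt'} .$$

Since $K(\delta)=K(1)-K_1\zeta^{-1}$, formula (3.2) shows that $\mu\in\mathcal M$. Next, $N/s\le m$ gives

$$\frac1\omega=n(M+t)\Big(\frac1{t'}-\frac Ns\Big)\ge n(M+t)\Big(\frac1t-1-m\Big).$$

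The last expression is decreasing in $t$. Evaluating it at $\rho-M\le\theta$, we obtain $1/\omega\ge1/\theta-1-m=\ell-m$.

*Step 2: elimination of $f$ and choice of $\nu$.* Define

$$U(X)=(M+X)K(X)-X,\qquad W(X)=(s+NX)K(X)-X^2,$$

$$G=sK(\delta)K(\delta^*)+\omega nd .$$

By construction, $U(t)=W(-t')=0$. The function $G$ is affine in $d$, with slope $G_1=sK_1K(1)+\omega n$. At $\zeta=1/r$ we have $\delta=t$, $\delta^*=-t'$ and $d=-tt'$, and $G$ vanishes there by the choice of $\omega$. Thus

$$G=G_1(d+tt')=\frac{G_1}r(1-r\zeta)(1-r\zeta^{-1}).\tag{3.5}$$

On the unit circle, $G>0$ and $2\operatorname{Re}\mu=nd/|K(\delta)|^2$. We also have

$$g+p+\delta y=f+(m+\delta)y+(1+m\delta)p,\qquad g+p+\delta p=f+my+(1+(1+m)\delta)p .$$

Hence the left-hand side of (3.3) minus the first term on its right equals

$$\frac{G\|f\|^2}{|K(\delta)|^2}+2\operatorname{Re}\Big\langle\frac{U(\delta)y+W(\delta)p}{K(\delta)},f\Big\rangle+Y\|y\|^2+P\|p\|^2+2\operatorname{Re}\big[Z\langle y,p\rangle\big],$$

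where

$$Y=sm^2+(1+m)d,\qquad P=s+(1+m)(M-2\sigma^2)d,\qquad Z=M+(1+m)\delta+m(1+N)\delta^* .$$

The sum of the first two terms is at least $-\|U(\delta)y+W(\delta)p\|^2/G$. We set

$$\nu=Z-\frac{U(\delta)W(\delta^*)}G,\qquad S_1=YG-U(\delta)U(\delta^*),\qquad S_2=PG-W(\delta)W(\delta^*).$$

The difference of the two sides of (3.3) is then at least $(S_1\|y\|^2+S_2\|p\|^2)/G$. It remains to prove that $S_1,S_2\ge0$ on the unit circle and that $\nu\in\mathcal M$.

*Step 3: the signs of $S_1$ and $S_2$.* Both are Laurent polynomials of degree at most two that are invariant under $\zeta\mapsto\zeta^{-1}$. They are therefore polynomials in $d$ of degree at most two. They vanish at $d=0$, where $G=sK_0^2$, $U(0)=MK_0$ and $W(0)=sK_0$. They also vanish at $d=-tt'$, where $G=0$, because $U(t)=W(-t')=0$. Each is thus a constant multiple of $d(d+tt')$, and it suffices to check the sign at $d=4$.

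At that point $\delta=\delta^*=2$ and $G\ge sn^2$. Direct substitution gives

$$sY=(M+2)^2-4\sigma^2>0,\qquad U(2)=(M+2)n-2,$$

$$sP=(s+2N)^2-4\sigma^2>0,\qquad W(2)=(s+2N)n-4 .$$

It follows that, at $d=4$,

$$S_1\ge4\big[(M+2)n-\sigma^2n^2-1\big],\qquad S_2\ge4\big[2(s+2N)n-\sigma^2n^2-4\big].$$

The second bracket is positive by (3.4). The first exceeds the second by $3(1-Mn)+6\sigma^2n>0$.

*Step 4: $\nu$ belongs to $\mathcal M$.* The rational function $\nu$ vanishes at $\zeta=1$. By (3.5) and $U(t)=0$, it has at most simple poles at $0$, $r$ and $\infty$, and no others. Its partial fraction expansion is therefore

$$\nu=c_1\delta+c_2\delta^*+c_3\frac{\delta}{1-r\zeta^{-1}} .$$

Letting $\zeta$ tend to $0$, $\infty$ and $r$, respectively, we find

$$c_1=1+m-\frac{K_1W(1)}{G_1},\qquad c_2=m(1+N)+\frac{U(1)(1-NK_1)}{G_1},\qquad c_3=\frac{rU(-t')W(t)}{t'G_1(1-r^2)} .$$

We have $W(1)<s(1+m)K(1)$ and $G_1>sK_1K(1)$, so $c_1>0$. We have $U(1)>K(1)-1>0$ and $NK_1<Mn/2<1$, so $c_2>0$. Finally, $K(t)>nt>4t$ and $s+Nt>1/2$, so that

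$$W(t)>2t-t^2>0,\qquad U(-t')=MK(-t')+t'(1-K(-t'))>0 .$$

Thus $c_3>0$, and $\nu\in\mathcal M$ by (3.2). $\square$

### 3.2 Analysis of the linear convergence rate

Lemma 3.1 applies only to square summable sequences. To use it for an arbitrary run, we continue a finite part of the run by exact ADMM steps, which always satisfy (1.3).

**Theorem 3.3.** *Let Assumptions 1 and 4 hold, and let $\sigma\in(0,1)$ satisfy (3.1) for some $\rho$. Then every run satisfies (2.9), with $C>0$ and $\hat\sigma\in(0,1)$ depending only on $m$, $\ell$ and $\sigma$.*

*Proof.* After decreasing $\rho$ slightly, we may assume that (3.1) also holds for some $\sigma_1\in(\sigma,1)$. The function $\sigma_1^2/\rho+4\rho$ is minimal at $\rho=\sigma_1/2$, so we may further assume that $\rho\le\sigma_1/2$. If $\rho\le(1-\sigma_1^2)m$, then $\sigma_1<\sigma_*(m)$ and Theorem 2.5 applies with $\varsigma=1$. Otherwise, let $\mu$, $\nu$ and $\omega$ be given by Lemma 3.2 for $\sigma_1$.

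All constants below depend only on $m$, $\ell$ and $\sigma$. By (2.4), (2.5) and Young's inequality,

$$\Delta V_k+\|\Delta y^k\|^2+\|\Delta p^k\|^2+m\|x^k\|^2\le\frac1m\|\xi^k\|^2,\qquad k\ge2 .$$

Summing over $k$ and using (2.8), we obtain for every run

$$\sum_{k\ge2}E_k\le C\Big(V_1+\sum_{k\ge2}\|\xi^k\|^2\Big).\tag{3.6}$$

*Step 1: runs with $\sum_kE_k<\infty$.* The functional

$$F(x)=J\Big(u^*+\frac x{\sqrt\beta}\Big)-J(u^*)-\frac{(DJ(u^*),x)}{\sqrt\beta}-\frac m2\|x\|^2$$

is convex, and so is $\frac1{2\omega}\|\cdot\|^2-F$, because $\ell-m\le1/\omega$. By [1, Theorem 18.15], these two properties imply

$$F(x')-F(x)\ge(DF(x),x'-x)+\frac\omega2\|DF(x')-DF(x)\|^2,\quad\forall\,x,x' .\tag{3.7}$$

Let $(\tilde y^k,\tilde p^k)$ equal $(y^k,p^k)$ for $k\ge1$ and zero for $k\le0$. Define the square summable sequences

$$\tilde x=\tilde y+\Delta\tilde p,\qquad\tilde f=DF(\tilde x),\qquad\tilde g=\tilde f+m\tilde x,$$

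$$\tilde\xi=\tilde g+\tilde p+\Delta\tilde y,\qquad\tilde\eta=\tilde g+\tilde p+\Delta\tilde p .$$

They vanish for $k\le0$. By (2.2), $\tilde\xi^k=\xi^k$ and $\tilde\eta^k=\eta^k$ for $k\ge2$. At the remaining index, $\|\tilde\xi^1\|\le(1+\ell)\|y^1+p^1\|$.

Lemma 3.1 applies to $(v,f)=(\tilde y,\tilde p)$, with $\phi_k=\varphi_k$ extended by zero. This follows from (2.3) and $0\le\varphi_k\le(p^k,y^k)$. By (3.7), it also applies to $(v,f)=(\tilde x-\omega\tilde f,\tilde f)$, with the summable sequence $\phi_k=F(\tilde x^k)-\frac\omega2\|\tilde f^k\|^2$.

We insert the transforms of $\tilde f$, $\tilde y$ and $\tilde p$ into (3.3) and integrate over the unit circle. Lemma 3.1 and Parseval's identity give $\sigma_1^2\sum_k\|\tilde\eta^k\|^2\le\sum_k\|\tilde\xi^k\|^2$. Together with the criterion (1.3), this yields

$$\sigma_1^2\sum_{k\ge2}\|\eta^k\|^2\le2(1+\ell)^2V_1+\sum_{k\ge2}\|\xi^k\|^2\le2(1+\ell)^2V_1+\sigma^2\sum_{k\ge1}\|\eta^k\|^2 .$$

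The sums are finite and $\sigma<\sigma_1$, so $\sum_{k\ge2}\|\xi^k\|^2\le CE_1$. By (3.6),

$$\sum_{k\ge2}E_k\le C_2E_1 .\tag{3.8}$$

*Step 2: arbitrary runs.* Given an integer $T\ge2$, keep the iterates up to index $T$ and solve all later $u$-subproblems exactly. The result is a run with $\xi^k=0$ for $k>T$. By (3.6), Step 1 applies to it. The values $E_1,\dots,E_T$ are unchanged, so the original run satisfies $\sum_{k=2}^TE_k\le C_2E_1$. Letting $T\to\infty$ proves (3.8) for every run.

*Step 3: the linear rate.* Every tail of a run is again a run. Hence $\Sigma_k:=\sum_{j\ge k}E_j$ satisfies $\Sigma_{k+1}\le C_2(\Sigma_k-\Sigma_{k+1})$ for all $k\ge1$, and

$$E_k\le\Sigma_k\le(1+C_2)\Big(\frac{C_2}{1+C_2}\Big)^{k-1}E_1 .$$

Since $x^{k+1}=y^{k+1}+p^{k+1}-p^k$, this proves (2.9). $\square$

Particular choices of $\rho$ give explicit ranges.

**Corollary 3.4.** *Under Assumptions 1 and 4, the linear rate (2.9) holds in each of the following cases.*

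(i) *$\ell\le5$ or $m\ge m_0$, and $\sigma<\dfrac{1+2m}{3+2m}$.*

(ii) *$\sigma^2<\dfrac{2(L-1)}{(L+1)(L+7)}$, where $L=\max\{\ell,5\}$.*

(iii) *$\sigma^2<\dfrac{2\bar m(1-2\bar m)}{1+8\bar m}$, where $\bar m:=m+\theta=\dfrac\alpha\beta+\dfrac\beta{\beta+\kappa}$.*

*Proof.* (i) The case $m\ge m_0$ is covered by Theorem 2.5. For $\ell\le5$ take $\rho=\sigma/2$. The second inequality in (3.1) becomes $(1+\sigma)[1+2m-\sigma(3+2m)]>0$, which holds. For the first, note that $\sigma/2-(1-\sigma^2)m$ is increasing in $\sigma$. At $\sigma=(1+2m)/(3+2m)$ it equals

$$\frac16+\frac{2m}{3(3+2m)}-\frac{8m(1+m)}{(3+2m)^2}\le\frac16\le\theta .$$

(ii) Take $\rho=1/(L+1)\le\theta$. The hypothesis is equivalent to $\sigma^2/\rho+4\rho<2-6\sigma^2$.

(iii) Take $\rho=(1-\sigma^2)m+\theta\ge(1-\sigma^2)\bar m$. Then (3.1) reduces to $\sigma^2<\rho(2-6\sigma^2-4\theta)$. The hypothesis is equivalent to $\sigma^2<\bar m(2-8\sigma^2-4\bar m)$. In particular, the last factor is positive, and

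$$\rho(2-6\sigma^2-4\theta)\ge\bar m(1-\sigma^2)(2-6\sigma^2-4\bar m)\ge\bar m(2-8\sigma^2-4\bar m)>\sigma^2 .\qquad\square$$

**Remark 3.5.** *The range in (ii) does not involve $\alpha$, although the rate $\hat\sigma$ does. For $\alpha/\beta=10^{-3}$, the bound (1.4) is about $0.043$. Under Assumption 4, Corollary 3.4 allows $\sigma=0.135$ if $\kappa\le100\beta$, and $\sigma=1/3$ if $\kappa\le5\beta$.*

## 4 Sharpness of the tolerances

We now construct runs along which $\|u^k-u^*\|$ is a positive constant. It suffices to take $\beta=\|A\|=1$. Replacing $J(u)$, $R$ and $A$ by $\beta J(au)$, $\beta R$ and $aA$ then gives examples with any penalty $\beta$, any norm $\|A\|=a$, and the same $m$ and $\ell$.

In all examples $B=-I$, $b=0$, $J$ is a positive definite quadratic form, $R$ is a seminorm, and the KKT point is zero. Thus $x=u$, $y=z$ and $p=-\lambda$. Sequences indexed by $k\in\mathbb Z$ restrict to a run provided that

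$$p^k\in\partial R(y^k),\qquad Ax^k=y^k+\Delta p^k,\qquad\|\xi^{k+1}\|\le\sigma\|\eta^k\|,$$

with $\xi^k$ and $\eta^k$ given by (2.2).

**Theorem 4.1.** *Let $m>0$ and $\sigma\in(0,1)$.*

(i) *If $\sigma\ge(1+2m)/(3+2m)$, there is a scalar problem satisfying Assumptions 1 and 4, with this $m$ and $\kappa=\alpha$, that has a nonconvergent run of period two.*

(ii) *If $\sigma>\sigma_*(m)$, there is a problem satisfying Assumptions 1 and 2, with this $m$ and $\dim\mathcal U\le2$, that has a nonconvergent run of period two.*

*Proof.* In both parts we take $\mathcal Z=\mathcal H=\mathbb R$, $R(z)=|z|$, $y^k=0$ and $p^k=(-1)^k\in\partial R(0)$.

(i) Let $A=1$, $J(u)=mu^2/2$ and $x^k=2(-1)^k$. Then $|\xi^k|=1+2m$ and $|\eta^k|=3+2m$, so the criterion holds.

(ii) By (i), we may assume that $m<m_0$. Let $\mathcal U=\mathbb R^2$, $\mathbf e=(1,0)^\top$ and $A=\mathbf e^\top$. Lemma 2.1(ii) gives $h/m>2$, so there is $x\in\mathbb R^2$ with $Ax=2$ and $\|x\|=h/m$. Put $g=2mx+(2c-1)\mathbf e$. By the same lemma,

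$$(g-mx,x)=\frac{h^2}m-2(1-2c)>0 .$$

The symmetric matrix

$$Q=mI+\frac{(g-mx)(g-mx)^\top}{(g-mx,x)}$$

therefore has smallest eigenvalue $m$, and $Qx=g$. Take $J(u)=\frac12(u,Qu)$ and $x^k=(-1)^kx$. With $a=2\mathbf e$ and $\xi=2mx+ca$, we have $\xi^k=(-1)^k\xi$ and $\eta^k=(-1)^k(\xi+a)$. Since $\|\xi-ca\|=2h=h\|a\|$, identity (2.1) gives $\|\xi\|=\sigma\|\xi+a\|$. $\square$

Thus $\sigma_*(m)$ is the largest threshold that depends only on $\alpha$, $\beta$ and $\|A\|$, which are the data entering (1.4). The Lipschitz constant in part (ii) is allowed to depend on $\sigma$.

For $A=I$ we fix the Lipschitz constant as well. Let $\sigma_I(m,\ell)$ be the supremum of all $\sigma\in(0,1)$ such that $u^k\to u^*$ for every run on every problem satisfying Assumptions 1 and 4 with these $m$ and $\ell$.

**Theorem 4.2.** *Let $0<m\le\ell$ and $\bar m=m+1/(1+\ell)$.*

(i) *If $\ell\le5$ or $m\ge m_0$, then $\sigma_I(m,\ell)=(1+2m)/(3+2m)$. Convergence is linear below this value and can fail at it.*

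(ii) *If $\bar m\le4/9$, then*

$$\frac{2\bar m(1-2\bar m)}{1+8\bar m}\le\sigma_I(m,\ell)^2\le\frac{2\bar m}{1+2\bar m},$$

*and convergence is linear when $\sigma^2$ is less than the lower bound. In particular, $\sigma_I\sim\sqrt{2(\alpha/\beta+\beta/\kappa)}$ as $\alpha/\beta+\beta/\kappa\to0$.*

*Proof.* Part (i) follows from Corollary 3.4(i) and Theorem 4.1(i). The lower bound in (ii) is Corollary 3.4(iii). For the upper bound, put

$$\chi:=\frac{1+m\ell}{m+\ell}\le m+\frac1\ell\le\frac{\bar m}{1-\bar m}\le\frac45 .$$

Choose $\zeta$ on the unit circle such that $d=|\delta|^2=\chi/(1-\chi)\in(0,4]$. In $\mathbb C^2$, which we identify with $\mathbb R^4$, let

$$y=(1,0),\qquad p=(0,1),\qquad x=y+\delta p=(1,\delta),\qquad g=2\chi x-(\delta,1).$$

Since $\delta+\delta^*=d=\chi\|x\|^2$, we have $\langle g,x\rangle=\chi\|x\|^2$ and $\|g\|=\|x\|$. Hence

$$\langle g-mx,\ell x-g\rangle=\big((m+\ell)\chi-1-m\ell\big)\|x\|^2=0 .$$

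Let $\Pi$ be the orthogonal projector onto the complex span of $g-mx$, and let $Q=mI+(\ell-m)\Pi$. The last identity gives $Qx=g$. The functional $J(u)=\frac12\langle Qu,u\rangle$ on $\mathbb R^4$ is $m$-strongly convex and has an $\ell$-Lipschitz gradient.

Take $R(z)=|z_2|$ and $(x^k,y^k,p^k)=\zeta^k(x,y,p)$. Then $p^k\in\partial R(y^k)$ and $x^k=y^k+\Delta p^k$. Moreover,

$$\xi^k=2\chi\zeta^kx,\qquad\eta^k=\zeta^k\big(2\chi x+\delta(p-y)\big),$$

so that

$$\|\eta^k\|^2=4\chi^2\|x\|^2+2\chi d+2d=2\chi(1+3\chi)\|x\|^2 .$$

This nonconvergent sequence satisfies the criterion whenever $\sigma^2\ge2\chi/(1+3\chi)$. Finally, $\chi\le\bar m/(1-\bar m)$ gives $2\chi/(1+3\chi)\le2\bar m/(1+2\bar m)$. $\square$

## 5 Conclusions

Under the assumptions of Feng and Tian, the fixed-factor criterion (1.3) yields global linear convergence without any prescribed decay of the tolerance. The threshold for $\sigma$ in terms of $\alpha$, $\beta$ and $\|A\|$ is the function $\sigma_*$ in (1.5). For $A=I$ with a globally Lipschitz gradient, the threshold stays bounded away from zero as $\alpha\to0$ with $\kappa/\beta$ fixed. We have determined it exactly for $\kappa\le5\beta$ or $m\ge m_0$, and asymptotically as $\alpha/\beta+\beta/\kappa\to0$.

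We have not decided the endpoint $\sigma=\sigma_*(m)$ for $m<m_0$, and we have no formula for $\sigma_I(m,\ell)$ valid for all parameters. The thresholds are worst cases over all iterates allowed by (1.3), so a particular inner solver may tolerate larger values of $\sigma$.

## References

[1] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011).

[2] Deng, W., Yin, W.: On the global and linear convergence of the generalized alternating direction method of multipliers. J. Sci. Comput. **66**(3), 889–916 (2016).

[3] Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992).

[4] Eckstein, J., Yao, W.: Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. Math. Program. **170**(2), 417–444 (2018).

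[5] Feng, T., Tian, W.: An inexact ADMM with linear convergence and its application to inverse coefficient problems. Manuscript.

[6] Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**(1), 17–40 (1976).

[7] Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control **62**(2), 532–544 (2017).

[8] Glowinski, R., Marrocco, A.: Sur l'approximation par éléments finis et la résolution par pénalisation-dualité d'une classe de problèmes de Dirichlet non linéaires. R.A.I.R.O. Anal. Numér. **9**(R-2), 41–76 (1975).

[9] Glowinski, R., Song, Y., Yuan, X., Yue, H.: Application of the alternating direction method of multipliers to control constrained parabolic optimal control problems and beyond. Ann. Appl. Math. **38**(2), 115–158 (2022).

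[10] Hager, W.W., Zhang, H.: Convergence rates for an inexact ADMM applied to separable convex optimization. Comput. Optim. Appl. **77**(3), 729–754 (2020).

[11] Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**(1), 57–95 (2016).

[12] Liu, Y., Yuan, X., Zeng, S., Zhang, J.: Partial error bound conditions and the linear convergence rate of the alternating direction method of multipliers. SIAM J. Numer. Anal. **56**(4), 2095–2123 (2018).

[13] Maharramov, M.: Curvature recycling Douglas–Rachford splitting: Transported quasi-Newton models for expensive smooth proximal subproblems. arXiv:2607.22895 (2026).

[14] Nishihara, R., Lessard, L., Recht, B., Packard, A., Jordan, M.I.: A general analysis of the convergence of ADMM. Proceedings of the 32nd International Conference on Machine Learning, 343–352 (2015).

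[15] Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981).

[16] Song, H., Yang, J., Yang, Y., Yuan, J.: An inexact alternating direction method of multipliers for constrained parabolic optimal distributed control problems. arXiv:2603.00769 (2026).

[17] Song, Y., Wang, Z., Zuazua, E.: FedADMM-InSa: An inexact and self-adaptive ADMM for federated learning. Neural Networks **181**, 106772 (2025). See also arXiv:2402.13989.

[18] Willems, J.C., Brockett, R.W.: Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Automat. Control **13**(5), 539–549 (1968).

[19] Yue, H., Yang, Q., Wang, X., Yuan, X.: Implementing the alternating direction method of multipliers for big datasets: A case study of least absolute shrinkage and selection operator. SIAM J. Sci. Comput. **40**(5), A3121–A3156 (2018).

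[20] Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**(1), 89–108 (1968).
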